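# Sharp Bounds on Propagation Error in Collective Classification up to the Tree Threshold

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A relational model trained by pseudolikelihood is fitted one conditional distribution at a time, and collective inference can amplify the errors in these conditionals. Xiang and Neville bounded this effect by Dobrushin's method. On a network of maximum degree $D$ and edge strength $\tau$, that method gives the amplification factor $1/(1-D\tau)$, and gives nothing when $D\tau\ge1$. We determine the true worst-case factor for two classes: for every $D\ge3$, it is within an absolute constant of $1/(1-(D-1)\tau)$. The graph, the self potentials and the distribution of the true labels are arbitrary. For any number of classes we obtain the same threshold, with exponent at most $D/(D-1)$. We also prove a per-instance bound for arbitrary cliques that needs no smallness condition.

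## 1. INTRODUCTION

Collective classification predicts the labels of linked instances jointly. The model is often learned by maximum pseudolikelihood, which tries to make each label predictable when all other labels are known. At test time few labels may be known, so an error at one instance can spread through the network.

Xiang and Neville [21] split the inference error into a base error and a propagation error. Their main result bounds the propagation error at an instance by a coefficient $\kappa_i$ times the largest error of a neighbor. Iterating it controls the total error when every $\kappa_i<1$. For random true labels, the corresponding statement is the Dobrushin–Föllmer comparison theorem [7, 10]. Later extensions use contraction of blocks or couplings of a local Markov chain [1, 2, 16, 18, 19].

These arguments leave open how large the amplification really is. We answer this for binary pairwise models (Theorem 2). The total inference error is at most an absolute constant times $\chi$ times the total base error, where $\chi$ is the largest total influence of one label. No factor below $\chi$ is possible. The worst value of $\chi$ is $(1+\tau)/(1-(D-1)\tau)$, so both the threshold and the rate of divergence are sharp.

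The proof reveals information about the true labels gradually and tracks the error. A first scheme gives a bound through self-avoiding walks for every model (Theorem 1), but with a large exponent. To reach exponent one, we show that independent Gaussian fields of variance $t$ reduce the total influence to $(1+o(1))/t$ on every graph. The leading constant in this estimate becomes the exponent in the final bound.

## 2. BACKGROUND

### 2.1 Models and Errors

All distributions are conditioned on the attributes and the observed labels. Let $V$ be the finite set of unlabeled instances and $\mathcal Y$ the finite set of classes. The model is

$$P(y)\propto\exp\Big(\sum_{i\in V}\varphi_i(y_i)+\sum_C\varphi_C(y_C)\Big).$$

The self potentials $\varphi_i$ and the interaction potentials $\varphi_C$, $|C|\ge2$, are real-valued. The true labels $Y$ have an arbitrary law $\pi$, which need not be Markov or have full support. The *inference error* and the *base error* at $i$ are the total variation distances

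$$\epsilon_i=\mathrm{TV}\big(\pi(y_i),P(y_i)\big),\qquad \beta_i=\mathbb E\,\mathrm{TV}\big(\pi(y_i\mid Y_{-i}),P(y_i\mid Y_{-i})\big).$$

When $\pi$ is a point mass, these are the two errors of [21]. In general, $2\epsilon_i$ bounds the excess risk of predicting the model's most likely class at $i$. By Pinsker's inequality, $2\beta_i^2$ is at most the expected local Kullback–Leibler divergence that pseudolikelihood targets.

Write $Pf$ for an expectation and $\operatorname{osc}f=\max f-\min f$. Let $\delta_if$ be the largest change in $f$ when only $y_i$ changes, and let $\delta f=(\delta_if)_i$. We will bound the Hamming transport distance

$$W(\pi,P)=\max\{\pi f-Pf:\ \delta_if\le1\text{ for all }i\}\ \ge\ \sum_i\epsilon_i .$$

### 2.2 Interaction Strength

The strength of a clique is

$$\Delta_C=\max_{j\in C}\max_{a,a'}\ \operatorname{osc}\big[\varphi_C(y_j=a,\cdot)-\varphi_C(y_j=a',\cdot)\big].$$

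Adding single-label terms does not change it, and fixing labels does not increase it. In a *$(D,\tau)$-model*, the cliques are the edges of a simple graph of maximum degree at most $D$, and $\tanh(\Delta_e/4)\le\tau$ on every edge. Throughout, $d=D-1$. The binary potential $Jy_iy_j$ with $y_i,y_j=\pm1$ has $\Delta_e=4|J|$.

We use the classical sharp form of Lemma 1 of [21] (see [14, Lemma 2.1]).

LEMMA 1. *If $\operatorname{osc}\log(p/q)\le\Delta$, then $\mathrm{TV}(p,q)\le\tanh(\Delta/4)$.*

PROOF. The log-odds of any event under $p$ and $q$ differ by at most $\Delta$. The logistic function increases by at most $\tanh(\Delta/4)$ on an interval of that length. □

For $(D,\tau)$-models with $D\tau<1$, the recursion of [21] and the comparison theorem [10] therefore give $\sum_i\epsilon_i\le\|\beta\|_1/(1-D\tau)$. (Proposition 1 of [21] is printed with the constant $1/8$. On one binary edge this would give $\tanh J\le J/2$, so we read it as $1/4$.)

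## 3. A COMPARISON OF LOCAL AND GLOBAL ERROR

### 3.1 Why allow random true labels?

For a fixed labeling $y^*$, the condition $\kappa_i<1$ is easy to remove. Changing the other labels multiplies the odds against $y_i^*$ by at most $\exp(\sum_{C\ni i}\Delta_C)$, so $\epsilon_i\le\exp(\sum_{C\ni i}\Delta_C)\,\beta_i$. However, this base error includes the noise in the labels and can be large for a perfect model. With a general $\pi$, the base error measures only the misfit of the model, and a threshold appears.

### 3.2 How large can the amplification be?

For $A\subseteq V$, define the *total influence*

$$\chi_A(P)=\max\{\operatorname{osc}P[f\mid y_A]:\ \delta_if\le1\text{ for all }i\}.$$

Let $\mathcal M(P)$ be the family of models obtained from $P$ by changing the self potentials and multiplying all interactions by a common factor in $[0,1]$. Put

$$\chi=\sup_{P'\in\mathcal M(P)}\max_j\chi_j(P')\ \ge1 .$$

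This is the coupling independence constant of the family (cf. [4]).

PROPOSITION 1. *(a) If $W(\pi,P')\le A\|\beta\|_1$ for all $\pi$ and all $P'\in\mathcal M(P)$, then $A\ge\chi$.*

*(b) If $\sum_i\epsilon_i\le A\|\beta\|_1$ for all $\pi$ and all binary $(D,\tau)$-models, then $d\tau<1$ and $A\ge(1+\tau)/(1-d\tau)$.*

PROOF. Take $\pi=P'(\cdot\mid y_j=a)$. Then $\beta_i=0$ for $i\ne j$, so $\|\beta\|_1\le1$. Raising the self potential of $a'$ at $j$ leaves $\pi$ unchanged and drives the model to $P'(\cdot\mid y_j=a')$. This proves (a).

For (b), apply this construction at the center of a ball of radius $k$ in the $D$-regular tree, with $\tanh J=\tau$ and no other self potentials. Then $\epsilon_i\to\tau^{\operatorname{dist}(i,j)}$. Hence $A\ge1+D\sum_{l=1}^kd^{l-1}\tau^l$ for every $k$. □

### 3.3 Why is a bound on influence not enough?

Take a cycle with $\tanh J=\tau$ and no self potentials, and let all true labels be $+1$. Then $\epsilon_i=1/2$ and $\beta_i=(1-\tanh2J)/2$, so the amplification is $(1+\tau^2)/(1-\tau)^2$. Yet $\chi\le(1+\tau)/(1-\tau)$, by Lemma 2 below. A bound linear in $\chi$ is therefore false for $D=2$, and a proof for $D\ge3$ must use more than the size of $\chi$.

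## 4. ERROR ANALYSIS BY GRADUAL LABELING

### 4.1 Influence along self-avoiding walks

Give a step from $i$ to $j$ the weight $\sum_{C\ni i,j}\tanh(s\Delta_C/4)$, and give a walk the product of its step weights. Let $S_{ij}(s)$ be the total weight of self-avoiding walks from $i$ to $j$, with $S_{ii}(s)=1$. Write $S=S(1)$. The next lemma uses the recursive coupling idea of [11].

LEMMA 2. *For all $f$ and $A$, $\ \operatorname{osc}P[f\mid y_A]\le\sum_{j\in A}(S\,\delta f)_j$.*

PROOF. We use induction on $|V|$. By changing the labels in $A$ one at a time, with the others fixed, it suffices to treat $A=\{j\}$. Changing the argument $y_j$ of $f$ from $a$ to $a'$ costs at most $\delta_jf$.

Next change $a$ to $a'$ in the potentials containing $j$, one clique at a time. The two models on $V\setminus j$ before and after the change in $C$ have the same conditional law given $y_{C\setminus j}$. By Lemma 1, their distance is at most $\tanh(\Delta_C/4)$. By induction, their expectations of $f(a',\cdot)$ differ by at most

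$$\tanh(\Delta_C/4)\sum_{w\in C\setminus j}(S'\delta f)_w,$$

where $S'$ counts the walks that avoid $j$. Summing these costs gives $(S\,\delta f)_j$. □

In a $(D,\tau)$-model with $d\tau<1$, the row sums of $S$, and hence $\chi$, are at most

$$1+D\sum_{l\ge1}d^{l-1}\tau^l=\frac{1+\tau}{1-d\tau}.\tag{1}$$

### 4.2 Revealing cliques

After moving single-label terms into the self potentials, we can replace $\varphi_C$ by a function

$$0\le\psi_C\le(|C|-1)\Delta_C .$$

To see this, pass from a reference labeling to $y_C$ one coordinate at a time. The first increment of $\varphi_C$ depends on one label. For fixed $y_l$, the $l$-th increment has oscillation at most $\Delta_C$, and we subtract its minimum, which is a function of $y_l$.

Given $Y$, let each clique ring at an independent exponential time of rate $\psi_C(Y_C)$. When it rings, $Y_C$ is revealed. This is a version of the edge-tilting localization of [5]. Let $\mathcal F_s$ contain the observations up to time $s$, and let $\pi_s$ and $P_s$ be the Bayes updates of $\pi$ and $P$. Then

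$$P_s(y)\propto P(y)\,e^{-s\sum_C\psi_C(y_C)}\,\mathbf 1\{y\text{ agrees with the revealed labels}\}.$$

Thus the interactions of $P_s$ are scaled by $1-s$, and $P_1$ is a product measure. With the revealed labels substituted, define

$$\mathcal G_sf=\sum_C\psi_C\cdot\big(P_s[f\mid y_C]-P_sf\big).$$

LEMMA 3. *For every bounded $\mathcal F_s$-measurable test function $f$,*

$$(\pi_s-P_s)f=\mathbb E\Big[(\pi_1-P_1)f+\int_s^1(\pi_t-P_t)\mathcal G_tf\,dt\ \Big|\ \mathcal F_s\Big].\tag{2}$$

PROOF. Given $Y$, the process $P_tf$ jumps by $P_t[f\mid y_C=Y_C]-P_tf$ at rate $\psi_C(Y_C)$. Between jumps its derivative is $-\sum_C\operatorname{Cov}_{P_t}(f,\psi_C)=-P_t\mathcal G_tf$. Its drift is therefore $\mathcal G_tf(Y)-P_t\mathcal G_tf$, whose mean given $\mathcal F_t$ is $(\pi_t-P_t)\mathcal G_tf$. Finally, $\pi_tf=\mathbb E[f(Y)\mid\mathcal F_t]$ is a martingale. □

LEMMA 4. *(a) Let $\beta_k'$ be the base error of the Bayes updates of $\pi$ and $P$ after any observation. For every nonnegative function $\Gamma$ of the observation,*

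$$\mathbb E[\Gamma\beta_k']\le2\beta_k\max_{y\in\mathcal Y^V}\mathbb E[\Gamma\mid Y=y].$$

*(b) If $P$ is a product measure, then $|\pi f-Pf|\le\sum_k\beta_k\,\delta_kf$.*

PROOF. (a) Fix $y_{-k}$. Let $p,q$ be the two conditional laws of $y_k$, and let $p',q'$ be their updates. Let $l(a)$ be the likelihood of the observation when $y_k=a$, and write $pl=\sum_ap(a)l(a)$. Then

$$(pl)\,\mathrm{TV}(p',q')\le\tfrac12\sum_a|p(a)-q(a)|\,l(a)+\tfrac12|pl-ql|\le\sum_a|p(a)-q(a)|\,l(a).$$

Multiply by $\pi(y_{-k})\Gamma$, integrate over the observation, and sum over $y_{-k}$.

(b) Let $f_k$ be $f$ averaged under $P$ over the first $k$ coordinates. Then $|\pi(f_{k-1}-f_k)|\le\beta_k\,\delta_kf$. Sum over $k$. □

### 4.3 Propagation upper bound

Define the matrices

$$Q_{ij}=\sum_{C\ni i,j}(|C|-1)\Delta_C,\qquad M=\sum_{m\ge0}\ \int_{0<s_1<\dots<s_m<1}QS(s_1)\cdots QS(s_m)\,ds .$$

The formula for $Q$ includes $i=j$, and the term $m=0$ is the identity. Entrywise, $M\le\exp(QS)$.

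THEOREM 1. *For every model, every $\pi$ and every $f$,*

$$|\pi f-Pf|\le2\,\beta^{\top}M\,\delta f,\qquad\text{and in particular}\qquad\epsilon_i\le2\sum_k\beta_kM_{ki}.$$

*In a $(D,\tau)$-model with $D\ge3$ and $d\tau<1$, the row and column sums of $M$ are at most $(1-d\tau)^{-8D/(D-2)}$.*

PROOF. The range of $P_t[f\mid y_C]-P_tf$ lies in an interval that contains zero and has length $\operatorname{osc}P_t[f\mid y_C]$. Hence the term of $\mathcal G_tf$ indexed by $C$ has oscillation at most $(|C|-1)\Delta_C\operatorname{osc}P_t[f\mid y_C]$. Lemma 2 gives $\delta(\mathcal G_tf)\le QS(1-t)\,\delta f$.

Now iterate (2). The remainder after $m$ steps is at most $\mathrm{const}^m/m!$, so

$$\pi f-Pf=\sum_{m\ge0}\ \int_{0<t_1<\dots<t_m<1}\mathbb E\,(\pi_1-P_1)\,\mathcal G_{t_m}\cdots\mathcal G_{t_1}f\ dt .$$

Apply Lemma 4(b) to $P_1$, and then Lemma 4(a) with $\Gamma=1$. This proves the first claim.

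For the second, put $\Delta=4\operatorname{artanh}\tau$ and $z=\tanh(s\Delta/4)$. The matrices $Q$ and $S(s)$ are symmetric. By (1), the logarithm of any row or column sum of $M$ is at most

$$\int_0^12D\Delta\,\frac{1+z}{1-d\cdot z}\,ds=\frac{8D}{D-2}\log\frac{1-\tau}{1-d\tau}.\qquad\square$$

## 5. SHARP ERROR ANALYSIS NEAR THE THRESHOLD

From now on the model is a $(D,1/d)$-model with $D\ge3$. The letter $K$ denotes absolute constants, which may change from line to line, and constants in $O(\cdot)$ are absolute. A subscript on $K$ indicates further dependence.

We first show that a small amount $t$ of side information reduces influence to order $1/t$, with an explicit leading constant. For $0<t\le1$, put $\rho=t^{1/200}$ and let $r\ge0$ be the largest integer with $d^r\le1/\rho$. Thus $d^{-r-1}<\rho$ and $r+1\le1/\rho$. A ball of radius $k$ in the graph has at most $3d^k$ vertices.

### 5.1 A random self-avoiding path

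Fix $j\in V$, and consider the tree whose nodes are the self-avoiding walks from $j$. Give the root $d+1$ child slots and every other node $d$ slots. Slots that no child uses are *empty*.

Choose slots uniformly at random, starting from the root, until an empty one is chosen. This produces a path $\omega_1,\omega_2,\dots$, whose nonempty nodes have distinct endpoints $v_1,v_2,\dots$. We write $\mathbf E,\mathbf P$ for this randomness, and $\mathbf E_n,\mathbf P_n$ when conditioning on the first $n$ steps. For a stopping time $T$, write

$$\langle X\rangle=\mathbf E\sum_{1\le n<T}X_n .$$

For nonempty $\omega_n$, let $\mathcal D_n$ consist of $\omega_n$ and its nonempty descendants within $r$ generations. Call $n$ *exposed* if there is an empty slot within $2r$ generations below $\omega_n$.

LEMMA 5. *(a) The expected number of exposed indices is at most $2\rho^{-3}$.*

*(b) Let $m'\le m$. If $\mu\in\mathcal D_m$ and $\mu'\in\mathcal D_{m'}$ end at the same vertex through different edges, then $m$ is exposed.*

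PROOF. (a) From an exposed index, the path stops within $2r$ steps with probability at least $d^{-2r}$. At most $2r$ indices are that close to the end of the path. So the expectation is at most $2rd^{2r}$.

(b) We have $\mu'\ne\omega_{m'}$, since otherwise self-avoidance would force $\mu=\mu'$. Continue $\mu$ backward along $\mu'$. This walk does not backtrack, and within $r$ steps it reaches $v_{m'}$, which lies on $\mu$. The node just before the first revisit has a visited neighbor other than its predecessor, so it has an empty slot. □

### 5.2 The effect of random seed labels

LEMMA 6. *Let each vertex be a seed independently with probability $p=1-e^{-t}$. Let $\Sigma_j$ be the sum of $d^{-|\omega|}$ over the self-avoiding walks $\omega$ from $j$ that contain no seed. With probability at least $1-K_Dt^{50}$,*

$$\Sigma_j\le\frac Dd\cdot\frac{1+Kt^{1/600}}t .$$

PROOF. We may assume that $t$ is small in terms of $D$, so $r\ge1$. Let $T$ be the first $n$ for which $\omega_n$ is empty or ends at a seed. Then $\Sigma_j\le1+\frac Dd\langle1\rangle$.

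Fix the path. Let $\mathcal E_n$ be the set of endpoints of the nodes exactly $r$ generations below $\omega_n$. If $n$ is not exposed, then $|\mathcal E_n|=d^r$ and $\mathcal E_n$ is disjoint from every earlier $\mathcal E_{n'}$. Indeed, two distinct such nodes with a common endpoint share fewer than $r$ final edges, and Lemma 5(b) applies once those edges are removed.

Call $n$ *fresh* if it is not exposed and $\mathcal E_n$ misses the ball of radius $r$ around $j$. The expected number of other indices is at most $2\rho^{-3}+3d^r\le5\rho^{-3}$.

For fresh $n$ and $x\in\mathcal E_n$, let $I_x$ indicate that $x$ is a seed. Let $c_x$ indicate that there is no seed among the $r-1$ intermediate vertices on the branch from $\omega_n$ to $x$. Each intermediate vertex lies in the ball around $j$ or in an earlier $\mathcal E_{n'}$, so it lies in no fresh $\mathcal E_m$ with $m\ge n$. Inspect the vertices outside the fresh sets first, and then the fresh sets in order. In this order $c_x$ is known before $I_x$.

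Put $\lambda=\rho^{1/3}$. Since $\mathbb Ee^{-\lambda I_x}\le e^{-\lambda(1-\lambda)p}$, the maximal inequality for nonnegative supermartingales shows that

$$X=\max_{N\ge0}\sum_{\text{fresh }n\le N}\ \sum_{x\in\mathcal E_n}c_x\big((1-\lambda)p-I_x\big)$$

satisfies $\Pr(X\ge s)\le e^{-\lambda s}$. The law of the path does not depend on the seeds. Minkowski's inequality therefore gives $\|d^{-r}\mathbf EX\|_k\le K_k\,d\lambda^2$ for all $k\ge1$. Taking $k$ large, we get $d^{-r}\mathbf EX\le\lambda$ outside an event of probability $K_Dt^{50}$.

For fresh $n<T$,

$$d^{-r}\sum_{x\in\mathcal E_n}c_x=\mathbf P_n(T\ge n+r),\qquad d^{-r}\sum_{x\in\mathcal E_n}c_xI_x=\mathbf P_n(T=n+r).$$

Summed over all $n<T$, these two probabilities have expectations at least $\langle1\rangle-r$ and at most $1$, respectively. Hence $(1-\lambda)\,p\,(\langle1\rangle-6\rho^{-3})\le1+\lambda$, which proves the lemma. □

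### 5.3 The effect of noisy labels

For two classes, Gaussian noise removes the factor $D/d$. We use hypercontractivity in the following form: a polynomial $F$ of degree at most six in Gaussian variables satisfies $\|F\|_k\le K_k\|F\|_2$ [13, Chapter 5].

LEMMA 7. *Let $P(y)\propto\exp\big(\sum_{uv}J_{uv}y_uy_v+\sum_v(h_v+\xi_v)y_v\big)$ on $\{\pm1\}^V$. Suppose that $|\tanh J_{uv}|\le1/d$, that $h$ is deterministic, and that the $\xi_v$ are independent $N(0,t)$. With probability at least $1-Kt^{50}$,*

$$\chi_j(P)\le\frac{1+K\rho}t .$$

PROOF. We may assume that $t$ is below a small absolute constant.

*Step 1: recursions on the tree.* Following Weitz [20], attach a model to each node, with $P$ at the root. Suppose that $\omega$ ends at $v$ and its children end at $w_1,\dots,w_k$. The model of child $l$ is obtained from that of $\omega$ by deleting $v$ and adding a field at each $w_i$, equal to $+J_{vw_i}$ for $i<l$ and $-J_{vw_i}$ for $i>l$.

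Let $m_\omega$ and $\chi_\omega$ be the mean and the total influence of the endpoint of $\omega$ in its model. Let $\theta_\omega$ be $\tanh J$ on the last edge of $\omega$. Telescoping the ratio of the partition functions for $y_v=\pm1$ gives

$$\operatorname{artanh}m_\omega=h_\omega+\xi_v+\sum_c\operatorname{artanh}(\theta_cm_c),\tag{3}$$

where $c$ runs over the children and $h_\omega$ does not depend on $\xi$.

In the proof of Lemma 2, the two models compared at child $c$ have distance exactly $|\theta_c|(1-m_c^2)/(1-\theta_c^2m_c^2)$. Write this number as $(1-L_c)/d$, and put $\eta_c=(1-L_c)\chi_c$. That proof gives $\chi_\omega\le1+d^{-1}\sum_c\eta_c$. At empty slots, set $L=1$ and $\theta=m=\eta=0$. With $\gamma=1-d^{-2}\ge3/4$, we have

$$\max(1-d|\theta_c|,\ \gamma m_c^2)\le L_c\le1.\tag{4}$$

A subscript $n$ will refer to the node $\omega_n$. Fix a level $\Lambda>0$, and let $T$ be the first $n\ge1$ with $\eta_n\le\Lambda$. For $n<T$ we have $\chi_n>\Lambda$, so $\eta_n\le1+\mathbf E_n\eta_{n+1}-\Lambda L_n$. Optional stopping gives

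$$\chi_j(P)\le1+\frac Dd\,\mathbf E\eta_1\le1+\frac Dd\big(\Lambda+\langle1\rangle-\Lambda\langle L\rangle\big).\tag{5}$$

It remains to bound the loss $\langle L\rangle$ from below.

*Step 2: linearization.* Let $\sigma_\omega$ be the product of the signs of the couplings along $\omega$, with $\operatorname{sign}0=1$. If $\omega$ ends at $v$, put

$$x_\omega=\sigma_\omega m_\omega,\qquad\zeta_\omega=\sigma_\omega\xi_v,\qquad b_\omega=\tanh(\sigma_\omega h_\omega).$$

At empty slots, $x=0$. Let $\bar x_n=\mathbf E_nx_{n+1}$, $\bar L_n=\mathbf E_nL_{n+1}$ and $\Xi_n=L_n+\bar L_n+\zeta_n^2$.

By (4), $d\operatorname{artanh}(|\theta_c|x_c)=x_c+O(L_c)$. So (3) says that $b_n=\tanh(\operatorname{artanh}x_n-z)$ with $z=\zeta_n+\bar x_n+O(\bar L_n)$. Taylor's formula gives $b_n=x_n-z+O(x_n^2+z^2)$, and also $|b_n|\le|x_n|+|z|$. By (4) again, $x_n^2+z^2=O(\Xi_n)$. Therefore

$$x_n-\bar x_n=b_n+\zeta_n+O(\Xi_n),\qquad b_n^2=O(\Xi_n).\tag{6}$$

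*Step 3: testing against local noise.* Let $R=\lceil\rho^{-3}\rceil$. With $\ell_n=0$ for $n\le0$, define

$$\ell_n=\sum_{\mu\in\mathcal D_n}d^{\,n-|\mu|}\zeta_\mu,\qquad u_n=\sum_{k=0}^{R-1}\Big(1-\frac kR\Big)\ell_{n-k},$$

$$a_n=u_n-u_{n-1}=\ell_n-\frac1R\sum_{k=1}^R\ell_{n-k}.$$

Given $\xi$, these depend only on the first $n$ steps. The inequality $x^2\ge2ax-a^2$ and summation by parts give

$$\gamma^{-1}\langle L\rangle\ge\langle x^2\rangle\ge2\langle u(x-\bar x)\rangle+2\,\mathbf E[u_{T-1}x_T]-\langle a^2\rangle .$$

Put $H_n=\rho^{-3}u_n^4(2+\zeta_n^2)$. Since $|u|\le\rho+\rho^{-3}u^4$, we have $|u_n|\Xi_n\le\rho\Xi_n+H_n$ and $|\mathbf E[u_{T-1}x_T]|\le\rho+\langle H\rangle$. Also $\langle\bar L\rangle\le\langle L\rangle+1$. Using both parts of (6), we obtain

$$(\gamma^{-1}+K\rho)\langle L\rangle+K\rho\ \ge\ \langle F+2ub+\rho b^2\rangle,\tag{7}$$

where $F_n=2u_n\zeta_n-a_n^2-K\rho\zeta_n^2-KH_n$.

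*Step 4: the mean along a fixed path.* Fix the path. Then the $b_n$ are deterministic, and $u_n,a_n$ are centered Gaussian variables with

$$\|u_n\|_2\le2\rho^{-4}\sqrt t,\qquad\|a_n\|_2\le2\rho^{-1}\sqrt t .$$

Hence $\|H_n\|_2\le K\rho^{-19}t^2\le K\rho t$ and $\|F_n\|_2\le K\rho^{-4}t$.

Call $n$ *good* if $n>R$ and none of $n-R,\dots,n$ is exposed. By Lemma 5(a), the number $B$ of other indices satisfies $\mathbf EB\le K\rho^{-6}$.

For good $n$, the nodes of the subtree $\mathcal D_{n-R}\cup\dots\cup\mathcal D_n$ have distinct endpoints. Otherwise, take a pair with a common endpoint and least total depth. Neither node is an ancestor of the other, so their parents lie in the subtree. These parents are distinct and, by minimality, have different endpoints. Lemma 5(b) then gives an exposed index, a contradiction.

The $\zeta_\mu$ in this subtree are therefore independent, and

$$\mathbb E\ell_m^2\le\frac{d\,t}{d-1}\quad(n-R\le m\le n),\qquad\mathbb E\,u_n\zeta_n=t\sum_{k=0}^r\Big(1-\frac kR\Big)d^{-k}.$$

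In this range, $\ell_m$ and $\ell_{m'}$ are independent when $|m-m'|>r$. Hence $\mathbb E(a_n-\ell_n)^2\le2t(2r+1)/R\le4\rho^2t$. Since $d^{-r-1}<\rho$, every good $n$ satisfies

$$\mathbb EF_n\ge\Big(\frac d{d-1}-K\rho\Big)t .$$

*Step 5: fluctuations.* Keep the path fixed. The variables with index $n$ depend only on the noise within distance $r$ of $v_{n-R},\dots,v_n$. The path is self-avoiding, so they share noise with at most $3(R+1)^2d^{2r}\le K\rho^{-8}$ indices. For sums over nonempty nodes $n\le N$, it follows that

$$\operatorname{Var}\sum F_n\le K\rho^{-16}t^2N,\qquad\operatorname{Var}\sum u_nb_n\le K\rho^{-16}t\sum b_n^2 .$$

Moreover, with the convention $0/0=0$,

$$\sum(2u_nb_n+\rho b_n^2)\ge-\frac{(\sum u_nb_n)^2}{\rho\sum b_n^2}.$$

Step 4 and hypercontractivity now give

$$\sum_{n\le N}(F_n+2u_nb_n+\rho b_n^2)\ge\Big(\frac d{d-1}-K\rho\Big)tN-K\rho^{-4}tB-tU_N,\tag{8}$$

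where $U_N\ge0$ and $\|U_N\|_k\le K_k\rho^{-17}\sqrt N$.

Put $X=\sum_{N\ge1}U_N^6/(\rho N)^5$. Then $U_N\le\rho N+X$ for every $N$, and $\|X\|_k\le K_k\rho^{-107}$. The law of the path does not depend on $\xi$, so $\|t\,\mathbf EX\|_k\le K_k\rho^{93}$. Taking $k$ large, we get $t\,\mathbf EX\le\rho$ with probability at least $1-Kt^{50}$.

On this event, take $N=T-1$ in (8), average over the path, and apply (7). Since $\gamma d/(d-1)=D/d$, we obtain

$$t\langle1\rangle\le\frac dD(1+K'\rho)\big(\langle L\rangle+K\rho\big).$$

The absolute constant $K'$ does not depend on $\Lambda$. Choose $\Lambda=\frac dD(1+K'\rho)/t$. Then $\langle1\rangle-\Lambda\langle L\rangle\le K\rho\Lambda$, and (5) proves the lemma. □

### 5.4 Sharp propagation upper bound

THEOREM 2. *Let $P$ be a $(D,\tau)$-model with $D\ge3$ and $(D-1)\tau\le1$, and let $\pi$ be arbitrary. Then*

$$\sum_i\epsilon_i\le W(\pi,P)\le\begin{cases}K\,\chi\,\|\beta\|_1&\text{for two classes},\\[2pt] K_D\,\chi^{D/(D-1)}\,\|\beta\|_1&\text{for any number of classes}.\end{cases}$$

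*In particular, for two classes and $(D-1)\tau<1$,*

$$\sum_i\epsilon_i\le\frac{K}{1-(D-1)\tau}\sum_i\beta_i .$$

*The two-class bounds are optimal up to the absolute constant $K$, in the sense of Proposition 1.*

PROOF. Run the revealing process of Section 4.2 slowly, so that at time $t\in[0,1]$ it has reached time $t^2$. In addition, observe each instance, independently given $Y$, in one of two ways.

- For two classes, observe $Z_j(t)=tY_j+\xi_j(t)$, where the $\xi_j$ are standard Brownian motions. This multiplies both posteriors by $e^{Z(t)\cdot y}$. Put $g_j=\operatorname{Cov}_{P_t}(f,y_j)\,y_j$ and $\alpha=1$.
- For any number of classes, reveal $Y_j$ at an exponential time of rate one. Put $g_j=P_t[f\mid y_j]-P_tf$ and $\alpha=D/d$.

In both cases, instance $j$ adds $g_j(Y_j)-P_tg_j$ to the drift of $P_tf$ given $Y$. This is immediate in the second case. In the first it follows from Itô's formula, because

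$$\partial_{Z_j}P_tf=\operatorname{Cov}_{P_t}(f,y_j),\qquad\partial_{Z_j}^2P_tf=-2(P_ty_j)\operatorname{Cov}_{P_t}(f,y_j).$$

Hence (2) holds with

$$\mathcal G_tf=\sum_jg_j+2t\sum_e\psi_e\cdot\big(P_t[f\mid y_e]-P_tf\big).$$

Suppose that $\delta_if\le1$ for all $i$. The term $g_j$ has oscillation at most $\chi_j(P_t)$, and the term of edge $e$ has oscillation at most $2t\Delta_e\chi_e(P_t)$. Note also that $\sum_{e\ni j}\Delta_e\le4D\operatorname{artanh}(1/d)\le7$.

*Early times.* Fixing a label is a limit of changing its self potential. Therefore $\chi_j(P_t)\le\chi$ and $\chi_e(P_t)\le2\chi$. Writing $w(t)=\mathbb E\,W(\pi_t,P_t)$, we get

$$\mathbb E\,|(\pi_t-P_t)\mathcal G_tf|\le29\chi\,w(t).\tag{9}$$

*Later times.* Let $\bar\chi=\alpha(1+Kt^{1/600})/t$, with $K$ large enough for Lemmas 6 and 7. Call $j$ *bad* if $\chi_j(P_t)>\bar\chi$, and call $e$ *bad* if $\chi_e(P_t)>2\bar\chi$.

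For every $y$, each of these events has probability at most $K_*t^{50}$ given $Y=y$. Here and below, $K_*$ is absolute for two classes and depends only on $D$ otherwise. To check this, condition also on the edge clocks. In the second scheme, Lemma 2 gives $\chi_j\le\Sigma_j$ and $\chi_{\{u,v\}}\le\Sigma_u+\Sigma_v$, so Lemma 6 applies. In the first, apply Lemma 7 to $P_t$ and, for an edge, to the at most four models obtained by fixing one endpoint.

The terms of $\mathcal G_tf$ that are not bad sum to a function whose coordinate oscillations are at most $(1+28t)\bar\chi$.

For the bad terms we use the weakening of the edges. By concavity of $\tanh$, $P_t$ is a $(D,\tau_t)$-model on the unrevealed instances, where

$$\tau_t=\tanh\big((1-t^2)\operatorname{artanh}(1/d)\big),\qquad1-d\tau_t\ge\tfrac34t^2 .$$

By (1), the sum $g$ of the bad terms satisfies

$$\delta_jg\le\Gamma_j:=2t^{-2}\Big(\mathbf 1\{j\text{ bad}\}+4\sum_{e\ni j}\Delta_e\mathbf 1\{e\text{ bad}\}\Big),$$

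and $\mathbb E[\Gamma_j\mid Y=y]\le K_*t^{48}$ for every $y$.

Let $M^{(t)}$ be the matrix of Theorem 1 for the whole graph, with $\tanh(\Delta_e/4)=\tau_t$ on every edge. It is deterministic, it dominates the matrix of $P_t$ entrywise, and its row sums are at most $Kt^{-48}$. Let $\beta_k(t)$ be the base errors of $(\pi_t,P_t)$. Theorem 1 applied to this pair, followed by Lemma 4(a), gives

$$\mathbb E\,|(\pi_t-P_t)g|\le2\sum_{k,j}M^{(t)}_{kj}\,\mathbb E[\beta_k(t)\Gamma_j]\le K_*\|\beta\|_1 .$$

Combining the two kinds of terms,

$$\mathbb E\,|(\pi_t-P_t)\mathcal G_tf|\le\frac{\alpha(1+Kt^{1/600})}t\,w(t)+K_*\|\beta\|_1.\tag{10}$$

*Integration.* In (2), choose $f$ to attain $W(\pi_s,P_s)$. The choice can be made measurably, because the test functions modulo constants form a polytope. Lemma 4 gives $w(1)\le2\|\beta\|_1$.

Use (9) for $t\le1/\chi$ and (10) afterwards, and let $\kappa(t)$ be the coefficient of $w(t)$ in the inequality used. Then

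$$w(s)\le K_*\|\beta\|_1+\int_s^1\kappa(t)\,w(t)\,dt,\qquad\int_0^1\kappa(t)\,dt\le\alpha\log\chi+K .$$

Gronwall's inequality gives $W(\pi,P)=w(0)\le K_*\chi^\alpha\|\beta\|_1$. The explicit bound follows from (1). □

## 6. RELATED WORK

The division into base and propagation error is due to Xiang and Neville [21]. The closest general result is the comparison theorem of Dobrushin and Föllmer [7, 10], which Rebeschini and van Handel [18] extended to blocks. Stein's method gives related bounds when a local Markov chain has a contractive or summable coupling [1, 2, 16, 19]. To our knowledge, none of these has given a bound in terms of $\beta$ that reaches the tree threshold on all graphs, or has the optimal rate there. Lin, Smith and Zhao [15] use entropy factorization to bound Hellinger and Kullback–Leibler distances, which are different quantities.

The threshold $(D-1)\tau=1$ is familiar from other problems. It governs the mixing of Ising Gibbs samplers [17], and polynomial mixing holds at the threshold itself [3]. Li and Yang [14] prove spatial mixing below it for any number of classes, using the same walk weights as Lemma 2. Spatial mixing compares one model under two boundary conditions. Our data distribution may differ from the model at every instance, and is controlled only on average.

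Several tools are borrowed. Gradual observation is a localization scheme in the sense of Chen and Eldan [6]. The Gaussian version is Eldan's stochastic localization [9], in the observation form of [8], and the clique version adapts [5]. Recursive coupling and the self-avoiding walk tree come from [11] and [20], and Chen and Feng [4] use that tree to prove coupling independence. That random fields weaken correlations along the tree is used in [12]. What we add is the tracking of two posteriors and their base errors, and the estimates of Lemmas 6 and 7 with their leading constants.

## 7. CONCLUSIONS AND FUTURE WORK

For binary pairwise models and $D\ge3$, the worst-case amplification of base error by collective inference has order $1/(1-(D-1)\tau)$. At and beyond the threshold it is unbounded. The threshold is the same for any number of classes.

For more than two classes we have not determined the exponent, which lies between $1$ and $D/(D-1)$. Our bound on the error of a single instance also has a larger exponent than our bound on the total error. Finally, the constants in Theorem 2 are large, and using it to weight the mixture model of [21] would require much smaller ones.
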